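\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hk}{\mathcal{H}}

\title{A Short Self-Contained Proof of the Data-Driven Inverse Theorem for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the data-driven inverse theorem of Eun, Lee, and Shim.
The theorem concerns a controllable and observable discrete-time LTI system with an $L$-delay inverse.
Given noise-free data whose input is persistently exciting of high enough order, and a long enough record of the recent past, it recovers the input from the output by solving one linear equation.
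The original proof rests on a rank test for invertibility, a realization of the inverse system, and Willems' fundamental lemma.
We replace the first two by the fact that a product of proper transfer functions is proper.
We prove the third by a pigeonhole argument followed by sliding a window along a trajectory, without the Cayley--Hamilton theorem or any block matrix computation.
No result from the literature is assumed.
\end{abstract}

\section{Introduction}
Much of data-driven control relies on the fundamental lemma of Willems et al.\ \cite{Willems}.
For a controllable linear system with $n$ states, it says that the length $N$ segments of one recorded trajectory span all trajectories of length $N$, provided that the recorded input is persistently exciting of order $n+N$.
A standard use of the lemma is to compute the response to a given input without a model \cite{MR}.

Eun, Lee, and Shim \cite[Theorem~2]{ELS} showed that data can also be used in the opposite direction, to compute the input from the output, when the system is in addition observable and has an $L$-delay inverse.
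Their proof starts from the rank test of Sain and Massey \cite{Sain} and builds a state-space realization of the inverse.
It then uses block Toeplitz formulas for this realization to compare the null spaces of two data matrices, and it cites the fundamental lemma for the existence of a solution.
The question of this note is the following: {\em can the whole theorem, with the fundamental lemma included, be read off from the definitions?}
We show that it can, under the hypotheses of \cite{ELS}, with two short lemmas.

Input reconstruction from data is also studied in \cite{Shi,Mishra,Breukelman}.
The most recent of these papers quotes the theorem from \cite{ELS} and works with the same realization of the inverse.
For the fundamental lemma, several proofs are known.
The original one \cite{Willems} uses polynomial annihilators.
The state-space proof \cite{Waarde} builds $n+1$ left kernel vectors of a deeper data matrix, analyzes a dependence among them, and applies the Cayley--Hamilton theorem.
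The proof in \cite{Berberich}, following \cite{Green}, filters the data by the characteristic polynomial and checks the rank of a structured matrix; it also gives quantitative bounds, which ours does not.
A constructive proof for a single input is in \cite{MPD}.

Our argument borrows from this literature.
Playing $n+1$ against $n$ at depth $n+N$ is the idea of \cite{Willems,Waarde}, and the growth of Hankel ranks with depth is studied in \cite{CR}.
The closest earlier step is in van Waarde's work on online experiment design \cite[proof of Theorem~2]{Online}, which draws on \cite{Hautus}.
There, an induction on left kernels and an invariant subspace argument show that a data span which admits every next input must be the whole space.
We obtain this implication by sliding a window, and we observe that persistent excitation forces its premise at some depth unless the data already span everything.
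To our knowledge, the resulting proof of the fundamental lemma has not appeared before.
Our other lemma is essentially the easy direction of the test in \cite{Sain}.
It is not new; the point is that it suffices, once the usual device of subtracting two trajectories is applied.

Section~II recalls delayed inverses and proves the one property that is needed.
Section~III proves the fundamental lemma and the theorem.
Section~IV derives the disturbance observer of \cite{ELS} from the theorem, and Section~V concludes.

\section{Review of Delayed Inverses}
The system under study is
\begin{equation}\label{sys}
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k),\\
y(k)&=Cx(k)+Du(k),
\end{aligned}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and transfer function $G(z)=C(zI_n-A)^{-1}B+D$.
We write $w=(u,x,y)$, and $f_{[i,j]}$ denotes the column that stacks the samples $f(i),\dots,f(j)$ of a signal $f$.

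For $t\ge1$, let $\B_t$ be the vector space of all trajectories $w_{[0,t-1]}$ of \eqref{sys}.
Such a trajectory is specified by a free choice of $x(0)$ and $u_{[0,t-1]}$, so $\dim\B_t=n+mt$.
By time invariance, any $t$ consecutive samples of a trajectory form an element of $\B_t$.

The system is {\em controllable} if every state can be reached from the origin in finitely many steps.
It is {\em observable} if, for some $\nu$, the equations $CA^k\xi=0$, $0\le k<\nu$, force $\xi=0$.
The least such $\nu$ is the {\em observability index}.
A rational matrix is {\em proper} if its expansion at $z=\infty$ contains no positive power of $z$.

\begin{definition}[see \cite{Sain}]
Let $L\ge0$ be an integer.
An {\em $L$-delay inverse} of \eqref{sys} is a proper rational matrix $\hat G(z)$ with $\hat G(z)G(z)=z^{-L}I_m$.
\end{definition}

\begin{lemma}\label{lem:delay}
Suppose that \eqref{sys} has an $L$-delay inverse, and let $N>L$.
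If a trajectory in $\B_N$ has $x(0)=0$ and $y_{[0,N-1]}=0$, then $u_{[0,N-L-1]}=0$.
\end{lemma}

\begin{proof}
Continue the trajectory with zero input, and put $U(z)=\sum_{k\ge0}u(k)z^{-k}$ and $Y(z)=\sum_{k\ge0}y(k)z^{-k}$.
We have $Y=GU$ because $x(0)=0$, and $z^NY$ is proper because $y_{[0,N-1]}=0$.
Hence
\[
z^{N-L}U=\hat G\cdot z^NY
\]
is proper, which means that $u(k)=0$ for $0\le k<N-L$.
\end{proof}

\section{Data-based Recovery of the Input}
Let $\Hk_t(f_{[i,j]})$ be the Hankel matrix whose columns are the segments $f_{[k,k+t-1]}$ for $k=i,\dots,j-t+1$.

\begin{definition}[see \cite{Willems}]
The record $f_{[i,j]}$ is {\em persistently exciting (PE) of order $t$} when the rows of $\Hk_t(f_{[i,j]})$ are linearly independent.
\end{definition}

The data are the input and output of one trajectory $w^d=(u^d,x^d,y^d)$ of \eqref{sys} on the interval $[0,T+L-1]$.
The state $x^d$ is not measured and occurs only in the proofs.
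Let
\[
\W_t=\operatorname{span}\{w^d_{[j,j+t-1]}: 0\le j\le T+L-t\}\subseteq\B_t .
\]
Deleting the first sample maps $\W_{t+1}$ into $\W_t$, and so does deleting the last sample, because both operations are linear and take data segments to data segments.

The next statement is the fundamental lemma of \cite{Willems}.

\begin{lemma}\label{lem:span}
Let $N\ge1$.
If \eqref{sys} is controllable and $u^d_{[0,T+L-1]}$ is PE of order $n+N$, then $\W_N=\B_N$.
\end{lemma}

\begin{proof}
Let $c_t=n+mt-\dim\W_t$ be the codimension of $\W_t$ in $\B_t$.
Let $\E_t$ be the space of trajectories in $\B_{t+1}$ whose first $t$ samples form an element of $\W_t$.
It contains $\W_{t+1}$.
Its dimension is $\dim\W_t+m$, since a trajectory is extended by one step by choosing one input freely.
Thus
\begin{equation}\label{growth}
c_{t+1}-c_t=\dim\E_t-\dim\W_{t+1}\ge0 .
\end{equation}
By PE, the input parts of the elements of $\W_{N+n}$ fill $\R^{m(N+n)}$, so $c_{N+n}\le n$.

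Suppose that $c_N\ge1$.
Then the $n+1$ integers $c_N\le\dots\le c_{N+n}$ lie in $\{1,\dots,n\}$, so $c_t=c_{t+1}\ge1$ for some $t$.
For this $t$, \eqref{growth} gives $\W_{t+1}=\E_t$.
Along {\em any} trajectory $w$ we may therefore append the next sample and then delete the first one:
\begin{equation}\label{slide}
\begin{aligned}
w_{[k,k+t-1]}\in\W_t
&\;\Longrightarrow\; w_{[k,k+t]}\in\W_{t+1}\\
&\;\Longrightarrow\; w_{[k+1,k+t]}\in\W_t .
\end{aligned}
\end{equation}
Now take any $v\in\B_t$.
By controllability, there is a trajectory that rests at zero for $t$ steps, is then steered to the initial state of $v$, and then follows $v$.
Its first length $t$ segment is $0\in\W_t$ and its last is $v$, so repeated use of \eqref{slide} gives $v\in\W_t$.
Hence $c_t=0$, a contradiction.
\end{proof}

For integers $T_p,T_f\ge1$ with $T\ge T_p+T_f$, the data matrices of \cite{ELS} are
\begin{align*}
U_p&=\Hk_{T_p}(u^d_{[0,T-T_f-1]}), & U_f&=\Hk_{T_f}(u^d_{[T_p,T-1]}),\\
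Y_p&=\Hk_{T_p}(y^d_{[0,T-T_f-1]}), & Y_{f_L}&=\Hk_{T_f+L}(y^d_{[T_p,T+L-1]}).
\end{align*}
As in \cite{ELS}, an input record and a longer output record are said to form a trajectory if they are the corresponding samples of some trajectory $w$ of \eqref{sys}.
We can now prove the theorem.

\begin{theorem}[{\cite[Theorem~2]{ELS}}]\label{thm:main}
Suppose that \eqref{sys} is controllable and observable and has an $L$-delay inverse, $L\ge0$.
Let $T_p$ be at least the observability index, put $N=T_p+T_f+L$, and let $u^d_{[0,T-1]}$ be PE of order $n+N$.
Let $t_0$ be arbitrary, and let $u_{[t_0,t_0+T_p-1]}$ and $y_{[t_0,t_0+N-1]}$ form a trajectory.
Then the equation
\begin{equation}\label{main}
\begin{bmatrix}U_p\\ Y_p\\ Y_{f_L}\end{bmatrix}g=
\begin{bmatrix}u_{[t_0,t_0+T_p-1]}\\ y_{[t_0,t_0+T_p-1]}\\ y_{[t_0+T_p,t_0+N-1]}\end{bmatrix}
\end{equation}
has a solution.
The given samples determine the next $T_f$ inputs uniquely, and every solution $g$ of \eqref{main} satisfies
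\begin{equation}\label{found}
u_{[t_0+T_p,t_0+T_p+T_f-1]}=U_fg .
\end{equation}
\end{theorem}

\begin{proof}
By time invariance, take $t_0=0$.
Let $w\in\B_N$ be any trajectory with the given samples.
For a vector $g$, put
\[
w_g=\sum_{j=0}^{T+L-N}g_j\,w^d_{[j,j+N-1]}\in\B_N .
\]
The first $T_p$ inputs of $w_g$ are $U_pg$, the next $T_f$ inputs are $U_fg$, and the outputs are $Y_pg$ followed by $Y_{f_L}g$.
The whole record $u^d_{[0,T+L-1]}$ is PE of order $n+N$, since adding columns keeps rows independent.
By Lemma~\ref{lem:span}, $w=w_g$ for some $g$, and this $g$ solves \eqref{main}.

Let $g$ now be any solution of \eqref{main}.
The trajectory $w-w_g$ has zero output, and its first $T_p$ inputs are zero.
Its initial state $\xi$ thus satisfies $CA^k\xi=0$ for $0\le k<T_p$, so $\xi=0$.
By Lemma~\ref{lem:delay}, its first $N-L=T_p+T_f$ inputs are zero, which gives \eqref{found}.
Since $w$ and $g$ were chosen independently, the common value of the two sides of \eqref{found} depends on neither choice.
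\end{proof}

The proof keeps the roles of the hypotheses apart.
Controllability and PE make \eqref{main} solvable.
Observability, the bound on $T_p$, and the $L$-delay inverse make every solution give the true input, however poorly the data are excited.

We proved Lemma~\ref{lem:span} rather than citing it because it is part of the content of the theorem.
Indeed, take any controllable system with the output $y=(x,u)$.
It has observability index one and the $0$-delay inverse $[\,0\ \ I_m\,]$.
With $L=0$, $T_p=1$, and $N\ge2$, the solvability of \eqref{main} for all trajectories is exactly the assertion $\W_N=\B_N$.

\begin{example}
The count in Lemma~\ref{lem:span} has no slack.
Let $m=1$, and let the state be $x(k)=u_{[k-n,k-1]}$, so that an element of $\B_t$ amounts to $n+t$ consecutive input values.
Let the data, including the initial state, come from a train of unit pulses of period $P=n+N-1$, with $T+L\ge2(n+N)$.
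This input is PE of order $n+N-1$.
For $N\le t\le N+n$, the space $\W_t$ corresponds to the $P$-periodic sequences of length $n+t$ and has dimension $P$.
Therefore
\[
(c_N,\dots,c_{N+n})=(1,\dots,n+1).
\]
No value repeats, and $\W_N\ne\B_N$.
That the order $n+N$ in the fundamental lemma cannot be lowered in general is known; see \cite{MPD,Shakouri}.
\end{example}

\section{Application to Disturbance Estimation}
The disturbance observer of \cite{ELS} follows from Theorem~\ref{thm:main} by induction.
Assume the hypotheses of the theorem with $T_f=1$, and assume $D=0$, so that $L\ge1$ and there is no algebraic loop.
Let the plant input be $u=\Delta+d$, where $\Delta$ is the known control signal and $d$ is an unknown disturbance.
Suppose that $u_{[-L-T_p,-L-1]}$ is known exactly and that $y$ is measured without noise from time $-L-T_p$ on.

At time $k\ge0$, solve \eqref{main} with $t_0=k-L-T_p$.
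The right-hand side consists of outputs up to time $k$ and of $u_{[k-L-T_p,k-L-1]}$.
These inputs are known from the initialization or, by induction, from the earlier steps.
Hence $U_fg=u(k-L)$, and
\[
\hat d(k):=U_fg-\Delta(k-L)=d(k-L).
\]
With a command $u_0$ and the control $\Delta(k)=u_0(k)-\hat d(k)$, the plant receives
\[
u(k)=u_0(k)+d(k)-d(k-L),\qquad k\ge0 .
\]
The disturbance thus enters only through its change over $L$ steps.

\section{Conclusions}
The data-driven inverse theorem of \cite{ELS} has been proved from the definitions, under its original hypotheses.
A solution exists because, if the data missed a trajectory, then at some depth their span would be a proper subspace closed under sliding the window, which controllability forbids.
Every solution gives the true input because the error is a trajectory with zero initial state and zero output.
The argument needs no rank test for invertibility, no realization of the inverse, no left kernel computation, and no characteristic polynomial.

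\end{document}
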